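# The depth limit for learning circuits with quantum statistical queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angrisani showed that a depth-$d$ circuit on $n$ qubits can be learned with $n^{O(2^d)}$ quantum statistical queries to its Choi state. We study how far this can be improved for ancilla-free circuits with unknown all-to-all layout. We charge $q/\tau^2$ for $q$ queries of tolerance $\tau$ and bound the exponent of $n$ in this cost.

The restriction to constant depth cannot be relaxed: at any unbounded depth, even Clifford circuits have superpolynomial cost. The exponent, however, can be lowered to about its square root. At fixed depth, with gates on $r$ sites, it is at most $r^{\lfloor d/2\rfloor}+r^{\lceil d/2\rceil}+2$. This is optimal up to an additive $5$ for three-qubit gates and for two-site gates on four-level systems.

For two-qubit gates the exponent lies between $\Omega(\theta^{d/2})$ and $O(2^{d/2})$, where $\theta\approx1.839$ is the tribonacci constant. Two-qubit Clifford circuits are easier than their light cones suggest. They can be learned with exponent $O(1.384^d)$, and distinguishing them from the completely depolarizing channel has exponent $\Theta(\theta^{d/2})$, for $n$ divisible by a depth-dependent block size. Finally, the exponent for learning states prepared by two-qubit gates is $\Theta(2^d)$.

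## 1 Introduction

An experiment on a quantum process often returns nothing but approximate expectation values. Quantum statistical queries (QSQs) model this situation [2]. The learner names a bounded observable and receives its expectation up to a tolerance $\tau$. Angrisani [1] directed such queries at the Choi state of an unknown unitary and found several learnable classes. One of them is the class of constant-depth circuits. At depth $d$, his learner estimates every marginal of the Choi state on $2^{d+2}$ qubits.

This looks wasteful. A shallow circuit has only $O(nd)$ gates, and the same paper replaces exhaustive search by adaptive search in its Goldreich–Levin algorithm. We therefore ask:

> *How deep a circuit can be learned from statistics of its Choi state, and at what cost?*

**Our contributions.** We consider circuits without ancillas whose layout is all-to-all and unknown. The *cost* of $q$ queries of tolerance $\tau$ is $q/\tau^2$. Up to a logarithm, this is the number of copies used when each query is estimated separately. Let
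$$k_r(d)=r^{\lfloor d/2\rfloor}+r^{\lceil d/2\rceil},$$
and let $\theta\approx1.839$ be the real root of $\theta^3=\theta^2+\theta+1$. The table bounds the exponent of $n$ in the optimal cost, for fixed $d\ge4$, error $1/2$ and large $n$.

| Task | Gates | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| Learn $U$ | three qubits | $k_3(d)-3$ | $k_3(d)+2$ | 4.1, 5.1 |
| Learn $U$ | two four-level sites | $k_2(d)-3$ | $k_2(d)+2$ | 4.1, 5.1 |
| Learn $U$ | two qubits | $\Omega(\theta^{d/2})$ | $O(2^{d/2})$ | 4.1, 6.1 |
| Learn $U$ | two-qubit Clifford | $\Omega(\theta^{d/2})$ | $O(1.384^d)$ | 6.1, 6.3 |
| Tell $U$ from complete depolarization | two-qubit Clifford | $\Omega(\theta^{d/2})$ | $O(\theta^{d/2})$ | 6.1, 6.2 |
| Learn the output state | two qubits | $2^{d-1}$ | $2^d+2$ (by [3, 4]) | 7.1 |

For comparison, $\sqrt\theta\approx1.356$ and $\sqrt2\approx1.414$. The testing lower bound assumes that $n$ is a multiple of a block size $2^{O(d)}$. All lower bounds allow adaptive queries, arbitrary observables and unlimited computation. Up to a factor $2$ in the exponent, they remain valid for $d\le c\log n$, where $c>0$ is a constant. Three consequences stand out.

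- **Constant depth is the exact limit.** Circuits of two-qubit gates are learnable at polynomial cost if and only if their depth is bounded (Corollary 6.1).
- **Only half the depth counts.** The Choi state of a depth-$d$ circuit is determined by marginals of size $O(2^{d/2})$. No such saving is possible for general depth-$d$ states.
- **The local dimension matters.** Two-qubit Clifford gates spread Pauli operators, on average, at rate at most $\theta<2$ per layer. One circuit attains this rate for the minimum weight of all its Choi stabilizers (Lemmas 6.1 and 6.2).

We do not close the gap for learning unitaries with two-qubit gates.

**Related work.** Theorem 4.1 refines the marginal argument of Yu and Wei [4] used in [1, Section 6]. Arunachalam, Havlíček and Schatzki [3] learned constant-depth states in the same way. They also developed the variance method that we use, and proved superpolynomial QSQ lower bounds for approximate designs and for Clifford states of polylogarithmic depth. Combining their design bound with the all-to-all designs of [7], which use ancillas, brings the depth down to order $\log\log n$. Other lower bounds for random circuits, in statistical query and low-degree models, become superpolynomial beyond logarithmic depth [5, 6, 8]. We know of no earlier bound against arbitrary observables whose exponent grows without limit over constant depths.

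With chosen inputs, shallow circuits are efficiently learnable [9], even from statistical queries [6]. Kordonowy and Watkins [10] treat all-to-all circuits with query access and a known layout.

Several ideas in our proofs come from elsewhere. Hiding a small support among $n$ positions is the mechanism behind the statistical query hardness of sparse parities [11]. Our weight bounds follow the branch-number method of cipher design [12] and Tanner's tree bound [13]. Perfect gates are the perfect tensors of [14], and our three-qubit example is the hexacode [15]. Lemma 6.2 is modeled on Even and Monien's norm argument for one-way gossip, where the golden ratio appears [16].

**Open questions.**

1. What is the growth rate of the learning exponent for two-qubit gates? Theorem 6.3 shows that Clifford instances cannot establish the rate $\sqrt2$.
2. Does Lemma 6.2 extend to arbitrary two-qubit gates, with support replaced by influence?
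3. What is the exponent when the circuit may use clean ancillas? The proof of Lemma 4.1 does not cover this case.

## 2 Preliminaries

**Circuits.** A *site* consists of $b$ qubits. A *layer* is a tensor product of gates on disjoint sets of at most $r$ sites. We write $\mathcal C_{b,r}(n,d)$ for the products of $d\ge1$ layers on $n$ sites, and $\mathcal C^{\rm Cl}_{b,r}(n,d)$ for those built from Clifford gates. The parameters $b,r$ are constants, and ordinary qubit circuits have $(b,r)=(1,2)$. Single-site gates before or after a circuit can be absorbed into its outer layers.

**Pauli operators.** The weight $|Q|$ of a Pauli string is the number of sites in its support. On $N$ sites there are at most $(4^bN)^k$ strings of weight at most $k$. An observable $M=\sum_Q\widehat M_QQ$ with $\|M\|\le1$ satisfies $\sum_Q\widehat M_Q^2\le1$. In a stabilizer state, every Pauli expectation is $0$ or $\pm1$. We ignore phases when describing how a Clifford unitary acts on strings.

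**Choi states.** Let $|\Omega\rangle$ be the canonical maximally entangled state on $n+n$ sites, and let $|v(U)\rangle=(I\otimes U)|\Omega\rangle$. We write $\langle M\rangle_U=\langle v(U)|M|v(U)\rangle$ and use the distance of [1],
$$D(U,V)=\sqrt{1-|\langle v(U)|v(V)\rangle|^2}.$$
The identity $(I\otimes A)|\Omega\rangle=(A^T\otimes I)|\Omega\rangle$ gives
$$\langle A^T\otimes B\rangle_U=2^{-bn}\,\mathrm{Tr}[BUAU^\dagger].\tag{1}$$
For Clifford $U$ and Pauli strings $A,B$, this equals $\pm1$ if $UAU^\dagger=\pm B$, and $0$ otherwise.

**The tribonacci constant.** We put $\lambda=1/\theta\approx0.544$, so that $\lambda+\lambda^2+\lambda^3=1$.

**Graphs of large girth.** We use the following classical result.

**Lemma 2.1** (Erdős–Sachs [17]). *For $\Delta\ge2$ and $g\ge3$, there is a simple $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices.*

## 3 Quantum statistical query learning

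The oracle $\mathsf{QStat}_\rho$ takes an observable $M$ with $\|M\|\le1$ and a tolerance $\tau\in(0,1]$. It may return any number within $\tau$ of $\mathrm{Tr}[M\rho]$. For a unitary or a channel, $\rho$ is its Choi state.

**Definition 3.1** (Cost, learning and testing). An algorithm that makes at most $q$ queries of tolerance at least $\tau$ has *cost* $q/\tau^2$. It may be adaptive and randomized, and it must succeed with probability at least $2/3$ against every valid oracle.

- To *learn* a class to error $\varepsilon$ is to output a hypothesis within distance $\varepsilon$ of the unknown member. We use $D$ for unitaries and trace distance for states. Lower bounds refer to $\varepsilon=1/2$.
- To *test* a class is to accept its members and reject the completely depolarizing channel, whose Choi state is maximally mixed.

### 3.1 Useful primitives

Our hard instances consist of many small blocks in hidden positions. We describe them for states on equally sized registers, called *parties*. In a Choi state, party $i$ holds both the input and the output copy of site $i$.

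**Definition 3.2** (Hidden blocks). Let $\kappa\ge1$ and $m\ge3$ be integers. A distribution $\nu$ on stabilizer states of $m$ parties is a *$\kappa$-block* if, for every Pauli string $Q\ne I$:

1. $\langle Q\rangle=0$ always, if $Q$ acts on fewer than $\kappa$ parties;
2. $\Pr_\nu[\langle Q\rangle\neq0]\le1/2$.

For $m\mid n$, the ensemble $\nu_n$ is obtained by taking $n/m$ independent samples, permuting the $n$ parties uniformly, and applying a uniformly random Pauli string.

**Lemma 3.1** (Variance of hidden blocks). *If $\nu$ is a $\kappa$-block and $\|M\|\le1$, then*
$$\mathbb E_{\psi\sim\nu_n}\big(\langle\psi|M|\psi\rangle-\widehat M_I\big)^2\le\eta:=\left(\frac{2m^2}{n}\right)^{\kappa-1}.$$

*Proof.* The final random Pauli multiplies the expectations of distinct strings by uncorrelated signs. The left side therefore equals $\sum_{Q\ne I}\widehat M_Q^2\Pr[\langle Q\rangle\ne0]$. It suffices to bound each probability by $\eta$.

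Let $Q$ act on $w\ge1$ parties, and fix one of them. The expectation $\langle Q\rangle$ factorizes over the blocks. By property 1, it vanishes unless the block of the fixed party contains $\kappa-1$ other parties from the support. This has probability at most $\binom{w-1}{\kappa-1}(m/n)^{\kappa-1}$.

Now condition on the permutation. The string meets at least $w/m$ independent blocks. By property 2, its expectation is nonzero with probability at most $2^{-w/m}$. Finally, $x^j/j!\le e^x$ gives
$$\binom{w-1}{\kappa-1}\le\frac{w^{\kappa-1}}{(\kappa-1)!}\le(2m)^{\kappa-1}e^{w/(2m)}\le(2m)^{\kappa-1}2^{w/m}.$$
Multiplying the two probabilities proves the claim. ∎

**Lemma 3.2** (From variance to cost, after [3]). *Learning the states of $\nu_n$ costs at least $1/(3\eta)$. So does distinguishing them from the maximally mixed state.*

*Proof.* Fix the random bits of the algorithm. In its *null run*, each query $M$ receives the answer $\widehat M_I$, which is exact for the maximally mixed state. This run does not depend on $\psi$.

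Let the oracle for $\psi$ return $\widehat M_I$ whenever that answer is valid. By Lemma 3.1, Markov's inequality and a union bound, the actual run differs from the null run with probability at most $q\eta/\tau^2$. A distinguisher thus needs $q\eta/\tau^2\ge1/3$.

The average of $|\psi\rangle\langle\psi|$ is maximally mixed, in dimension at least $8$. A hypothesis $\sigma$ within trace distance $1/2$ of $\psi$ has $\langle\psi|\sigma|\psi\rangle\ge1/2$. For the output of the null run, this has probability at most $1/4$. A learner therefore also needs $q\eta/\tau^2\ge1/3$. ∎

Define the *spread* of a Clifford unitary $W$ by
$$\mathrm{spr}(W)=\min_{A\ne I}\big|\mathrm{supp}(A)\cup\mathrm{supp}(WAW^\dagger)\big|,$$
where $A$ ranges over Pauli strings.

**Lemma 3.3** (From spread to cost). *Let $W\in\mathcal C^{\rm Cl}_{b,r}(m,d)$ have spread $\kappa$, and let $n\ge m\ge3$. Learning $\mathcal C^{\rm Cl}_{b,r}(n,d)$ costs at least $\frac13\big(n/(4m^2)\big)^{\kappa-1}$. If $m\mid n$, the same bound holds for testing.*

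*Proof.* Follow $W$ by independent uniform single-site Cliffords, and let $\nu$ be the distribution of the resulting Choi state. Property 1 follows from (1). For property 2, consider $A^T\otimes B\neq I$. If $A=I$, its expectation vanishes. Otherwise the image of $A$ is nontrivial on some site. There it is uniform among at least three operators, so it matches $B$ with probability at most $1/3$.

Permuting parties relabels the sites of the circuit. A Pauli string on the Choi state amounts to single-site gates before and after the circuit. Thus, when $m\mid n$, every state of $\nu_n$ is the Choi state of a circuit in $\mathcal C^{\rm Cl}_{b,r}(n,d)$, and Lemma 3.2 applies.

For general $n$, use $n'=m\lfloor n/m\rfloor\ge n/2$ sites and leave the others idle. A query to the padded state is a query of norm at most $1$ to the unpadded state. Tracing out the padding does not increase the error of a hypothesis. ∎

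## 4 Shallow circuits

The improvement over [1] comes from growing light cones out of the middle of the circuit.

**Lemma 4.1** (Half-depth marginals suffice). *Let $U\in\mathcal C_{b,r}(n,d)$ and $k=k_r(d)$. For every unitary $V$,*
$$D(U,V)^2\le bn\,2^{bk}\max_{|Q|\le k}\big|\langle Q\rangle_U-\langle Q\rangle_V\big|.$$

*Proof.* Write $U=U_2U_1$, where $U_1$ consists of the first $\lfloor d/2\rfloor$ layers. Then
$$|v(U)\rangle=(U_1^T\otimes U_2)|\Omega\rangle .$$
The state $|\Omega\rangle$ is the unique common $+1$ eigenvector of the $2bn$ commuting operators $X_j\otimes X_j$ and $Z_j\otimes Z_j$. Let $K$ range over their conjugates by $U_1^T\otimes U_2$. Then $I-|v(U)\rangle\langle v(U)|\le\frac12\sum_K(I-K)$, and hence
$$D(U,V)^2\le\tfrac12\sum_K\big(\langle K\rangle_U-\langle K\rangle_V\big).$$
Each $K$ acts on at most $r^{\lfloor d/2\rfloor}$ input sites and $r^{\lceil d/2\rceil}$ output sites. It has at most $4^{bk}$ nonzero Pauli coefficients, and their squares sum to $1$. Their absolute values therefore sum to at most $2^{bk}$. ∎

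**Theorem 4.1** (Learning shallow circuits). *Let $k=k_r(d)$, $\varepsilon\in(0,1)$, $N=(2\cdot4^bn)^k$ and $\gamma=\varepsilon^2/(4bn2^{bk})$. The class $\mathcal C_{b,r}(n,d)$ can be learned to error $\varepsilon$, nonadaptively, with either of the following:*

1. *at most $N$ Pauli queries of tolerance $\gamma$;*
2. *for any integer $1\le L\le N$, a total of $O\big(\frac NL\,nd\log(nd/\tau)\big)$ queries of tolerance $\tau=\Theta(\gamma/\sqrt{Ln})$.*

*Proof.* For part 1, query all strings of weight at most $k$ and output any circuit consistent with the answers. Its expectations differ from those of $U$ by at most $2\gamma$, so Lemma 4.1 applies.

For part 2, put $R=\sqrt{2L\ln(8\cdot4^{bn})}$ and $\tau=\gamma/(4R)$. There are at most $n^{nd}$ layouts. Discretizing each gate to precision $\tau/(2nd)$ gives a net $\mathcal N$ of the class, of radius $\tau/2$ in operator norm, with $\log|\mathcal N|=O(nd\log(nd/\tau))$.

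Split the strings of weight at most $k$ into at most $\lceil N/L\rceil$ groups of size at most $L$. For each group consider $M=R^{-1}\sum_Qs_QQ$, with independent uniform signs $s_Q$. The matrix Rademacher inequality [18] gives
$$\Pr[\|M\|>1]\le2\cdot4^{bn}e^{-R^2/(2L)}=1/4.$$

Suppose that $V,W\in\mathcal N$ satisfy $D(V,W)>\varepsilon/2$. By Lemma 4.1, their expectations differ by more than $\gamma$ on some string. Conditioning on the other signs in its group shows that $|\langle M\rangle_V-\langle M\rangle_W|>4\tau$ with probability at least $1/2$. So $M$ is both a valid query and separates the pair with probability at least $1/4$. By a union bound, some choice of $O(\log|\mathcal N|)$ valid queries per group separates all such pairs.

Make these queries and output any $W\in\mathcal N$ whose expectations are within $2\tau$ of all answers. The net point $V$ nearest to $U$ qualifies. Every qualifying $W$ has $D(V,W)\le\varepsilon/2$, so $D(U,W)\le\varepsilon$. ∎

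For fixed $d$ and $\varepsilon$, part 1 costs $O(n^{k+2})$. Part 2 costs $O(n^{k+4}\log n)$ throughout its range of tolerances, so queries and precision can be traded at nearly constant cost. As in [1], this theorem does not bound the running time.

## 5 Circuits of perfect gates

By Lemma 3.3, a matching lower bound requires a circuit on few sites whose spread is about $k_r(d)$.

### 5.1 A locally tree-like layout

Let $r\in\{2,3\}$ and $d\ge2$. Take a $2r$-regular graph $\Gamma$ of girth at least $20d$ from Lemma 2.1. Orient it along Euler tours, so that each vertex has $r$ incoming and $r$ outgoing arcs.

The layout has a gate $(v,t)$ for each vertex $v$ and each layer $1\le t\le d$. For each arc $u\to v$ and each *time* $0\le t\le d$, a *wire* runs from $(u,t)$ to $(v,t+1)$. A wire at time $0$ starts instead at its own input *terminal*, and a wire at time $d$ ends at its own output terminal. The wires at a gate are its *legs*.

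At each gate, match the incoming legs to the outgoing legs. This divides the wires into $m=|E(\Gamma)|=2^{O(d)}$ *lines*, each joining an input terminal to an output terminal. The lines are the sites of the circuit.

Distinct legs of a gate come from distinct edges of $\Gamma$. A cycle in the layout therefore projects to a closed nonbacktracking walk in $\Gamma$. Consequently:

**(T)** Every ball of radius $9d$ in the layout is a tree.

Place Clifford gates on the layout and propagate a string $A\ne I$ through it. A wire or terminal is *active* if it carries a nonidentity operator. There is an active wire at every time. A gate with an active leg has both an active incoming leg and an active outgoing leg. Consequently:

**(E)** A walk along active wires can be extended, keeping its direction in time, to an active terminal.

All walks below are nonbacktracking. From now on, $C$ is a sufficiently large absolute constant. In particular, $4m^2\le C^d$.

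### 5.2 A matching lower bound

A Clifford gate $G$ on $r$ sites is *perfect* if $|P|+|GPG^\dagger|\ge r+1$ for all strings $P\ne I$. Such gates exist in the two cases we need. Let $\omega$ generate $\mathbb F_4^\times$.

- For $(b,r)=(1,3)$, identify strings with $\mathbb F_4^3$. Commutation is then described by the form $\sum_i(x_i\bar y_i+\bar x_iy_i)$. The matrix $F=(\omega^{ij})_{0\le i,j\le2}$ satisfies $F\bar F^T=I$, so it preserves this form and defines a Clifford gate. Neither $F$ nor $F^{-1}$ has a zero entry. Weight one on either side thus forces weight three on the other.
- For $(b,r)=(2,2)$, label the basis of a site by $\mathbb F_4$ and let $G|x\rangle=|Fx\rangle$ with $F=\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)$. The $X$-parts of strings transform by $F$, and the $Z$-parts by $F^{-T}$. Neither matrix has a zero entry, so weight one is mapped to weight two.

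**Lemma 5.1** (Spread of perfect gates). *With a perfect gate at every location, the layout has spread at least $k_r(d)-2$.*

*Proof.* Fix $A\ne I$ and put $h=\lfloor d/2\rfloor$. If $d$ is even, choose an active wire at time $h$ as the root and start one walk in each direction. If $d$ is odd, choose a gate of layer $h+1$ with active legs as the root, and start walks along $r+1$ of them.

For $h$ steps, continue each walk through its next gate along $r$ other active legs. Perfection guarantees that these exist. A step changes the time by at most one, so no walk reaches a terminal before step $h$. We obtain $k_r(d)$ walks.

Call a walk *short* if it has now reached a terminal. A short walk never reversed its direction in time. Continue every other walk by one step onto a different line. This is possible because at least two active legs are available, and at most one of them continues the current line. Then finish the walk using (E). All walks have at most $3d$ wires, so by (T) they end at $k_r(d)$ distinct active terminals.

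Suppose two of these terminals lie on the same line. This line stays within distance $5d$ of the root, so by (T) it is the tree path between them. Both walks must be short, since otherwise that path would contain a change of line. One ends at an input and the other at an output, so the line passes through the root.

For even $d$ there is only one line through the root. For odd $d$ each such line uses two of the $r+1\le4$ chosen legs, so there are at most two. The terminals thus occupy at least $k_r(d)-2$ lines. ∎

**Theorem 5.1** (Optimality of the half-depth exponent). *Let $(b,r)$ be $(1,3)$ or $(2,2)$, let $d\ge2$, and let $n\ge C^d$. Learning $\mathcal C^{\rm Cl}_{b,r}(n,d)$, and hence $\mathcal C_{b,r}(n,d)$, costs at least*
$$\tfrac13\,(n/C^d)^{k_r(d)-3}.$$

*Proof.* Apply Lemma 3.3 to the circuit of Lemma 5.1. ∎

## 6 Circuits of two-qubit gates

There is no perfect gate on two qubits. For example, $\mathsf{CZ}$ leaves $Z\otimes I$ unchanged. We first find a gate that achieves growth rate $\theta$, and then show that no two-qubit Clifford circuit does better.

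### 6.1 Hardness at every unbounded depth

Let $G$ be $\mathsf{CZ}$ followed, on both qubits, by the Clifford gate $X\mapsto Y\mapsto Z\mapsto X$. It is symmetric in its two qubits and acts by
$$ZI\mapsto XI,\qquad XI\mapsto YX,\qquad YI\mapsto ZX.$$
Its inverse acts by $XI\mapsto ZI$, $ZI\mapsto YZ$ and $YI\mapsto XZ$. These are the same rules with $X$ and $Z$ exchanged.

The weight of a single evolving letter obeys the tribonacci recurrence. The difficulty is that different letters can cancel when they meet. We show that each cancellation exposes an active path back to the middle of the circuit, where the lost weight is recovered.

**Lemma 6.1** (Tribonacci spread). *Let $W$ be the layout with $r=2$ and $d=2h$, with $G$ at every location. Every string $A\ne I$ satisfies*
$$|A|+|WAW^\dagger|\ge2\theta^{h-1}.$$
*In particular, $\mathrm{spr}(W)\ge\theta^{h-1}$.*

*Proof.* We move tokens along active wires, splitting their mass as they go. A token is *outward* if it points forward at a time $t\ge h$, or backward at a time $t\le h$. Let $s\le h$ be the number of layers ahead of it. A forward outward token on a wire with letter $P$ has *capacity* $c_P\theta^s$, where
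$$c_X=1,\qquad c_Y=\lambda+\lambda^2,\qquad c_Z=\lambda .$$
For backward tokens, exchange $X$ and $Z$. We maintain the invariant that, after each move, all tokens are outward and have mass at most their capacity.

Start with two tokens of mass $\theta^{h-1}$ on an active wire at time $h$, pointing in opposite directions. Every capacity at time $h$ is at least $\theta^{h-1}$, so the invariant holds.

Suppose a token has mass greater than $1$. Then $s\ge1$, so it is entering a gate. By symmetry, assume that it points forward and enters on the first qubit. Divide its mass among the legs listed below, in proportion to their shares.

| Letters at the gate | Receiving legs and their shares |
|---|---|
| $ZI\mapsto XI$ | outgoing $X$: $\lambda$ |
| $XI\mapsto YX$ | outgoing $Y$: $1-\lambda$; outgoing $X$: $\lambda$ |
| $YI\mapsto ZX$ | outgoing $Z$: $\lambda^2$; outgoing $X$: $\lambda$ |
| $XZ\mapsto YI$ | outgoing $Y$: $1-\lambda$; other incoming leg: $\lambda$ |
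| $XX\mapsto ZZ$ or $XY\mapsto ZY$ | each outgoing leg: $\lambda^2$; other incoming leg: $\lambda$ |
| input $YP'$ or $ZP'$ with $P'\ne I$ | one active outgoing leg: $\lambda^2$; other incoming leg: $\lambda$ |

In each row the shares sum to at least $c_P$, where $P$ is the token's letter. A new token therefore has mass at most its share times $\theta^s$. An outgoing leg with letter $P''$ has share at most $\lambda c_{P''}$, so its capacity is respected.

A token on the other incoming leg has mass at most $\lambda\theta^s\le\theta^{h-1}$. Carry it backward along active wires to time $h$. There it is outward and within capacity. The invariant is thus preserved.

Every row except the first multiplies masses by at most $1/(1+\lambda)<2/3$. The first row never applies twice in succession. Since $(2/3)^2<\lambda$, each line of descent reaches mass at most $1$ within $4h$ uses of the table. A return to time $h$ is no longer than the outward trip preceding it, so the returns add at most $4h$ steps. Finally, use (E) to send each token to a terminal in at most $h$ further steps.

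All trajectories are nonbacktracking and have at most $9h+1\le5d$ wires. By (T), the final tokens reach distinct active terminals. Their total mass is $2\theta^{h-1}$ and each has mass at most $1$. This proves the first claim. The second follows because a line has two terminals. ∎

**Theorem 6.1** (Hardness for two-qubit gates). *For $d\ge2$ and $n\ge C^d$, learning $\mathcal C^{\rm Cl}_{1,2}(n,d)$ costs at least*
$$\tfrac13\,(n/C^d)^{\theta^{\lfloor d/2\rfloor-1}-1}.$$
*The same bound holds for testing if $n$ is a multiple of a certain integer $m_d\le C^d$.*

*Proof.* Apply Lemma 3.3 to the circuit of Lemma 6.1 with $h=\lfloor d/2\rfloor$, and let $m_d$ be its number of qubits. ∎

**Corollary 6.1** (Constant depth is the limit). *The class $\mathcal C_{1,2}(n,d(n))$ can be learned to error $1/2$ with polynomially many queries of inverse-polynomial tolerance if and only if $d(n)$ is bounded. The same holds for its Clifford subclass.*

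*Proof.* Bounded depth suffices by [1] or Theorem 4.1. If $d(n)$ is unbounded, so is $d'(n)=\min\{d(n),\lfloor\frac12\log_Cn\rfloor\}$. Theorem 6.1 at depth $d'$ has base at least $\sqrt n$ and an unbounded exponent. ∎

### 6.2 A speed limit for Clifford gates

A single Pauli operator can double its weight in every layer. The next lemma shows that a large family of operators cannot all do so.

**Lemma 6.2** (Tribonacci speed limit). *Let $V$ be a product of $t\ge0$ layers of two-qubit Clifford gates. Let $J$ be a set of weight-one strings on distinct qubits, and let $S$ be a set of qubits. Then*
$$\sum_{P\in J}\big|\mathrm{supp}(VPV^\dagger)\cap S\big|\le2\theta^t\sqrt{|J|\,|S|}.$$

*Proof.* Up to single-qubit Cliffords on both sides, every two-qubit Clifford gate is $I$, $\mathsf{SWAP}$, $\mathsf{CZ}$ or $\mathsf{SWAP}\cdot\mathsf{CZ}$ [19].

Represent each evolving operator as a formal product of weight-one strings. Evolve each factor separately and never simplify the product. Under $\mathsf{CZ}$ every factor survives, and each $X$ or $Y$ factor creates a $Z$ factor on the other qubit. The sum in the lemma is at most the final number of factors on $S$.

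For each qubit, count the factors with each of the three letters, over all $P\in J$. We also keep one letter *marked* on each qubit, initially at will. If the marked letter has count $x$ and the others have counts $y,z$, give the qubit the potential
$$\Phi(x;y,z)=(1-\lambda^2)x^2+2\lambda^3x(y+z)+y^2+z^2.\tag{2}$$
The total potential is initially at most $|J|$. Single-qubit Cliffords and swaps carry the marks along and preserve it. After a $\mathsf{CZ}$, we mark $Z$ on both qubits.

Suppose that the $(Z,X,Y)$ counts before a $\mathsf{CZ}$ are $(u,v,w)$ and $(u',v',w')$. The new potential of the first qubit is $\Phi_{\rm new}=\Phi(u+v'+w';v,w)$. Lemma A.1, with $f=\lambda(v'+w')$, gives
$$\lambda^2\Phi_{\rm new}+\lambda^2(v+w)^2\le\Phi_{\rm old}+\lambda^2(v'+w')^2.$$
Add the corresponding inequality for the second qubit. The extra squares cancel, so one layer multiplies the total potential by at most $\theta^2$.

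For nonnegative counts, Cauchy–Schwarz gives $(x+y+z)^2\le\big(\frac1{1-\lambda^2}+2\big)\Phi\le4\Phi$. A second application bounds the number of factors on $S$ by $\sqrt{|S|\cdot4\theta^{2t}|J|}$. ∎

### 6.3 Testing and learning Clifford circuits

Estimating the unitarity of general channels is one of the hard problems considered in [1]. For shallow Clifford circuits against complete depolarization, we can determine the exponent up to a constant factor.

**Theorem 6.2** (The exponent of testing). *The class $\mathcal C^{\rm Cl}_{1,2}(n,d)$ can be tested with at most $(8n)^{5\theta^{d/2}}$ Pauli queries of tolerance $1/3$. If $d\ge4$, $n\ge C^{2d}$ and $m_d\mid n$, the optimal cost is $n^{\Theta(\theta^{d/2})}$.*

*Proof.* Split $U=U_2U_1$ after $\lfloor d/2\rfloor$ layers. Apply Lemma 6.2 to $U_1^\dagger$ and to $U_2$, with $J=\{Z_1,\dots,Z_n\}$ and $S$ the set of all qubits. For some $j$, the operators $A=U_1^\dagger Z_jU_1$ and $B=U_2Z_jU_2^\dagger$ satisfy
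$$|A|+|B|\le2\theta^{\lfloor d/2\rfloor}+2\theta^{\lceil d/2\rceil}\le5\theta^{d/2}.$$
By (1), $|\langle A^T\otimes B\rangle_U|=1$. In the maximally mixed state, all nonidentity strings have expectation zero. Querying those of weight at most $5\theta^{d/2}$ therefore decides the problem. The lower bound is Theorem 6.1. ∎

A learner must recover all stabilizers, including the heavy ones. It can use the commutation relations with the stabilizers already found to shorten each subsequent search.

**Theorem 6.3** (Learning below the light-cone exponent). *Let $\alpha=\ln\theta/\ln(2\theta)$ and $\beta=2^\alpha<1.384$. The class $\mathcal C^{\rm Cl}_{1,2}(n,d)$ can be learned exactly, up to a global phase, with at most $2n(4n)^{5\beta^d}$ adaptive Pauli queries of tolerance $1/3$, and polynomial time per query.*

*Proof.* Identify strings with $\mathbb F_2^{2n}$, with symplectic form $[\cdot,\cdot]$. Let $T$ be the symplectic map induced by $U$, and put $t=\lceil\alpha d\rceil$. The learner maintains a subspace $L$ on which it knows $T$, starting from $L=\{0\}$.

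Suppose that $L$ has codimension $e\ge1$. The space $(TL)^\perp$ has dimension $e$. By Gaussian elimination, find a set $S$ of at most $e$ qubits such that restriction to $S$ is injective on $(TL)^\perp$. For every $x$, the vector $y=Tx$ satisfies the known equations
$$[y,T\ell]=[x,\ell]\qquad(\ell\in L).\tag{3}$$
Two solutions differ by an element of $(TL)^\perp$. Hence a solution is determined by its restriction to $S$.

Enumerate all $x\notin L$ of weight at most $2^t$, together with all restrictions to $S$ of weight at most $3\theta^{d-t}$. Whenever (3) has a solution $y$ with that restriction, use one query and (1) to check whether $y=Tx$. At the first success, add $x$ to $L$ and start a new round.

We claim that every round succeeds. Split $U=U_2U_1$ after $t$ layers. The operators $U_1^\dagger PU_1$ with $|P|=1$ span the whole space, and each qubit contributes two dimensions. So at least $e/2$ qubits carry some $P$ with $U_1^\dagger PU_1\notin L$. Let $J$ contain one such $P$ for each of these qubits. By Lemma 6.2, some $P\in J$ satisfies
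$$\big|\mathrm{supp}(U_2PU_2^\dagger)\cap S\big|\le2\theta^{d-t}\sqrt{|S|/|J|}\le3\theta^{d-t}.$$
Also $x=U_1^\dagger PU_1$ has weight at most $2^t$. This pair is therefore enumerated.

After $2n$ rounds the map $T$ is known. The successful queries also reveal the signs of the images of a basis, and these determine $U$ up to phase. Since $2^t\le2\beta^d$ and $\theta^{d-t}\le\beta^d$, each round examines at most $(4n)^{5\beta^d}$ pairs. ∎

## 7 Shallow states

The proof of Lemma 4.1, applied to the stabilizers $UZ_jU^\dagger$ of $U|0^n\rangle$, recovers the known upper bound for states [3, 4]. At fixed depth and error, its cost is $O(n^{2^d+2})$. Neither the halving of the depth nor the tribonacci rate carries over to this setting.

**Theorem 7.1** (Hardness of learning shallow states). *For $d\ge2$ and $n\ge C^d$, learning the states $U|0^n\rangle$ with $U\in\mathcal C^{\rm Cl}_{1,2}(n,d)$ costs at least $\frac13(n/C^d)^{2^{d-1}}$.*

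*Proof.* Put $\Delta=2^{d-1}$. Take a $\Delta$-regular graph of girth at least $5$ on $m\le4\Delta^5$ vertices, with adjacency matrix $A$. The nonidentity stabilizers of its graph state are, up to phase, $X^uZ^{Au}$ for $u\ne0$.

Fix a vertex $i$ with $u_i=1$. Each neighbor $j$ of $i$ either has $(Au)_j=1$, or has a neighbor $j'\ne i$ with $u_{j'}=1$. In both cases we find a vertex in the support. By the girth condition these $\Delta$ vertices are distinct, and they differ from $i$. So the weight is at least $\Delta+1$.

Apply $\mathrm{diag}(1,\mathrm i)$ to each qubit independently with probability $1/2$. This randomly exchanges $X$ and $Y$, and every nonidentity stabilizer contains one of these letters. We obtain a $(\Delta+1)$-block $\nu$. Consider $\nu_N$ for $N=m\lfloor n/(m\Delta)\rfloor\ge n/(2\Delta)$.

Encode each qubit by $|x\rangle\mapsto|x\rangle^{\otimes\Delta}$ and pad with zeros. Call this isometry $E$. Every encoded state has depth $d$. Indeed, $d-1$ layers prepare $N$ GHZ states of size $\Delta$. One more layer applies a $\mathsf{CZ}$ for each edge, using a different physical qubit for each edge at a vertex. The encoded phase and Pauli gates are products of single-qubit gates and are absorbed into this layer.

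A query $M$ to the encoded state is the query $E^\dagger ME$ to the original state. Decoding a hypothesis does not increase its error. Lemma 3.2 thus gives cost at least $\frac13\big(n/(4\Delta m^2)\big)^\Delta$, and $4\Delta m^2\le C^d$. ∎

## 8 Applications

### 8.1 Separations between access models

Our hard Choi states are stabilizer states, so $O(n)$ copies suffice to learn them with joint measurements [20]. At small depth the circuits are also easy in the statistical model of Wadhwa and Doosti [6]. There the learner chooses an input $\rho$ and an observable $M$, and receives an estimate of $\mathrm{Tr}[MU\rho U^\dagger]$.

**Corollary 8.1** (Choosing the input helps). *Suppose that $d(n)\to\infty$ and $d(n)\le\log_2\log_2n$. Then $\mathcal C^{\rm Cl}_{1,2}(n,d)$ has superpolynomial learning cost with Choi-state queries, but can be learned with polynomially many product-input queries of tolerance $1/3$.*

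*Proof.* The lower bound is Theorem 6.1. The upper bound is the Clifford case of the approach of [6, 9].

Fix $P\in\{X_j,Z_j\}$. The operator $A=U^\dagger PU$ has weight at most $2^d$. A random product of single-qubit stabilizer states is an eigenstate of $A$ with probability at least $3^{-2^d}\ge n^{-2}$. In that case the expectation of $P$ at the output is $\pm1$, and otherwise it is $0$. So $O(n^2\log n)$ trials for each $P$ find eigenstates for all of them with high probability.

Given an eigenstate, flip each input qubit in turn to its orthogonal state. The sign changes exactly on the support of $A$, and the input bases give its letters. This determines $A$ with its sign. The $2n$ operators so obtained determine $U$ up to phase. ∎

### 8.2 Unitary cross-platform verification

Angrisani [1, Section 8.3] proposes learning shallow circuits in order to compare two devices. Comparing them directly by statistical queries meets the same depth limit.

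**Corollary 8.2** (Hardness of comparison). *Let $d\ge2$ and $n\ge C^d$. Given separate Choi-state QSQ oracles for two unknown circuits $U,U'\in\mathcal C^{\rm Cl}_{1,2}(n,d)$, deciding whether $U=U'$ or $D(U,U')\ge1/2$ costs at least*
$$\tfrac17\,(n/C^d)^{\theta^{\lfloor d/2\rfloor-1}-1}.$$

*Proof.* Draw $U$ from the ensemble behind Theorem 6.1, which acts on $n'\ge3$ qubits. Let $U'$ be either $U$ or an independent sample. Independent Choi states have mean squared overlap $4^{-n'}$, so they are at distance at least $1/2$ except with probability at most $1/48$. The acceptance probabilities in the two cases must therefore differ by at least $2/7$.

In both cases each circuit separately has the hard distribution. As in Lemma 3.2, both acceptance probabilities are within $q\eta/\tau^2$ of that of the null run. Hence $q/\tau^2\ge1/(7\eta)$. ∎

## A Useful lemmas

**Lemma A.1** (The potential inequality). *Let $\Phi$ be given by (2), and let $u,v,w,f$ be real. If $\Phi_{\rm old}$ is any of $\Phi(u;v,w)$, $\Phi(v;u,w)$ and $\Phi(w;u,v)$, then*
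$$\Phi(\lambda u+f;\lambda v,\lambda w)+\lambda^2(v+w)^2\le\Phi_{\rm old}+f^2 .$$

*Proof.* The relation $\lambda+\lambda^2+\lambda^3=1$ gives
$$\lambda^4=2\lambda-1=1-2\lambda^2-2\lambda^3,\qquad\lambda^2+\lambda^6=2\lambda^3 .$$
Put $\delta=(1-\lambda^2)u-\lambda f$. Then
$$\lambda(\lambda u+f)=u-\delta,\qquad f^2-(1-\lambda^2)(\lambda u+f)^2=\delta^2-(1-\lambda^2)u^2 .$$
Substitute these identities and complete the square in $\delta$. The right side of the claimed inequality minus its left side becomes $\big(\delta+\lambda^3(v+w)\big)^2+R$, where
$$R=\Phi_{\rm old}-(1-\lambda^2)u^2-2\lambda^3u(v+w)-\lambda^2(v^2+w^2)-2\lambda^3(v+w)^2 .$$

If $\Phi_{\rm old}=\Phi(u;v,w)$, then
$$R=(1-\lambda^2)(v^2+w^2)-2\lambda^3(v+w)^2\ge(1-\lambda^2-4\lambda^3)(v^2+w^2)\ge0,$$
because $\lambda<0.55$.

If $\Phi_{\rm old}=\Phi(w;u,v)$, then
$$R=\lambda^2u^2-2\lambda^3uv+(\lambda^2+\lambda^4)v^2-2\lambda^3vw+\lambda^4w^2=\lambda^2(u-\lambda v)^2+\lambda^2(v-\lambda w)^2\ge0.$$

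The remaining case follows by exchanging $v$ and $w$. ∎
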